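# DiBS Need Not Reach Pareto Stationarity: A Short Counterexample and Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Direction-based Bargaining Solution (DiBS) combines several losses by weighting each normalized gradient with the distance to that loss's minimizer. The main theorem of Murthy et al. (2025) asserts that bounded DiBS iterates with Robbins–Monro stepsizes have a subsequence converging to a Pareto stationary point. **This theorem is false as stated, so no proof of it at full strength exists, simpler or otherwise.** We give two explicit smooth losses on $\mathbb R^3$ for which DiBS rotates forever in a plane and has no Pareto stationary cluster point. The failure occurs for every Robbins–Monro sequence, from an open set of initial points. A second example has strongly convex losses. We then give short proofs of two corrected statements for continuously differentiable losses. If the DiBS iterates converge, their limit is Pareto stationary. If each step is projected onto the directions that harm no agent to first order, bounded iterates have a Pareto stationary cluster point.

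## 1 Introduction

Multi-task learning (MTL) trains one model on several losses, whose scales are often unrelated. This makes it attractive to use updates that ignore monotonic rescalings of the losses. DiBS, introduced by Gupta et al. (2025), is such an update. Murthy et al. (2025) adapt it to MTL and support it with a convergence theorem for nonconvex losses. Unlike the guarantee of Navon et al. (2022) for Nash bargaining, their theorem assumes no linear independence of gradients.

Their argument that a cluster point is a zero of the update field uses nothing about that field except continuity and boundedness. *It would therefore apply equally to a rotation of the plane, for which the conclusion is false.* Any valid proof would have to use the structure of DiBS to exclude rotations. This raises two questions.

1. *Does the structure of DiBS exclude rotations?*

   **Contribution 1.** It does not. We construct a two-agent game whose DiBS field equals $(-2y,2x,0)$ on a disc in the plane $z=0$. The center is the only Pareto stationary point of the disc. This refutes the theorem (Theorem 1).

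   **Contribution 2.** We show that adding strong convexity and Lipschitz gradients does not rescue the theorem (Theorem 2).

2. *Which nearby statements are true, and do they have simple proofs?*

   **Contribution 3.** We prove a weaker conclusion for the original algorithm (Theorem 3). We also prove subsequential Pareto stationarity for a projected version, which keeps the invariance to monotonic transformations (Theorem 4). Neither result needs convexity or linear independence.

Our results do not bear on the experimental findings of either DiBS paper.

## 2 On related convergence results and the bargaining model

### 2.1 Related literature

The closest works are Murthy et al. (2025, Theorem 1) and Gupta et al. (2025, Theorem 1, part 4). The latter asserts global convergence of DiBS for smooth, strongly convex losses. Our Theorems 1 and 2 contradict these two statements, respectively. We know of no earlier counterexample to either.

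Cycling itself is a familiar phenomenon. Limit sets of Robbins–Monro schemes are chain recurrent, but need not contain equilibria (Benaïm, 1996). Bounded nonconvergent trajectories occur in min-max optimization and differentiable games (Hsieh et al., 2021; Letcher, 2021). The outward spiral of Euler steps along a rotation is the textbook example, and we borrow it. What we add is its realization by DiBS, where all agents share one state and the length of each agent's contribution is prescribed. Our convex example also uses smooth maxima (see Azagra, 2013) and a classical penalty argument for quadratic forms (Debreu, 1952).

On the positive side, Lopez-Paz & Ranzato (2017) and Quinton & Rey (2024) project updates onto the cone of non-conflicting directions. Hu et al. (2026) show that this yields convergence rates to Pareto stationarity when gradients are Lipschitz. Theorem 4 adapts their argument to the DiBS weights and to diminishing stepsizes. Theorem 3 uses a standard drift argument, which also appears as Case 2 in the proof of Murthy et al.

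### 2.2 Preliminaries on DiBS

A game consists of a state space $\mathcal S\subseteq\mathbb R^n$ and losses $\ell^1,\dots,\ell^N$. Agent $i$ has a preferred state $\mathbf x^{*,i}$, which is a global or local minimizer of $\ell^i$. All norms are Euclidean.

**Definition 1 (Pareto stationarity).** A state $\mathbf x$ is Pareto stationary if $0\in\operatorname{conv}\{\nabla\ell^1(\mathbf x),\dots,\nabla\ell^N(\mathbf x)\}$.

Starting from $\mathbf x_1\in\mathcal S$, DiBS iterates
$$
\mathbf x_{k+1}=\mathbf x_k-\alpha_k h(\mathbf x_k),\qquad h=\sum_{i=1}^N h^i,\qquad h^i(\mathbf x)=\|\mathbf x-\mathbf x^{*,i}\|\,\frac{\nabla\ell^i(\mathbf x)}{\|\nabla\ell^i(\mathbf x)\|}. \tag{1}
$$
We keep the stepsize outside $h$, as the proof of Murthy et al. does. Following Gupta et al., we set $h^i=0$ where $\nabla\ell^i=0$. The trajectories in Theorems 1 and 2 never come near such a point.

A *Robbins–Monro sequence* satisfies $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$ (Robbins & Monro, 1951).

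## 3 Does DiBS always approach a Pareto stationary point?

We first recall the hypotheses and the statement under examination.

**Assumption 1.** Each loss is differentiable and bounded below. The preferred states exist, and both they and all Pareto stationary points are interior to $\mathcal S$.

**Assumption 2.** The iterates remain in a bounded subset of $\mathcal S$.

**Claim (Murthy et al., 2025, Theorem 1).** Under Assumptions 1 and 2, with Robbins–Monro stepsizes, some subsequence of (1) converges to a Pareto stationary point $\mathbf x^\dagger$, with $h(\mathbf x^\dagger)=0$.

Our main result, proved in Appendix A, contradicts both parts of this conclusion.

**Theorem 1.** *There are two nonnegative $C^\infty$ losses on $\mathcal S=\mathbb R^3$, each with a unique global minimizer as its preferred state, for which the following holds. For every Robbins–Monro sequence, there is a nonempty open set of initial points from which the DiBS iterates are bounded, yet no cluster point is Pareto stationary or a zero of $h$.*

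Assumption 1 holds in this game because every point of $\mathbb R^3$ is interior. The iterates stay in the ball of radius $1/2$, where $h$ is smooth. The modification in Appendix B of Murthy et al. acts only outside a ball containing the preferred states, which have norm $\sqrt2$ here. It therefore leaves the counterexample unchanged.

**Remark 1 (Where the original proof breaks).** Case 1 of that proof considers iterates that repeatedly leave and re-enter a neighborhood of a cluster point. It infers from the finiteness of each excursion that a single constant $C'$ bounds the number of steps in all excursions. This does not follow. On our planar orbits, an excursion from a small neighborhood takes almost a full turn, while step $k$ turns by $\arctan(2\alpha_k)\to0$. The excursion lengths thus tend to infinity.

Nonconvexity is not the cause of the failure, as we prove in Appendix B.

**Theorem 2.** *There are two strongly convex $C^\infty$ losses on $\mathcal S=\mathbb R^3$, with Lipschitz gradients, for which the following holds. For every Robbins–Monro sequence, some initial point gives bounded DiBS iterates with no cluster point that is Pareto stationary or a zero of $h$.*

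## 4 How much of the guarantee can be recovered?

The original proof tacitly uses continuity of $h$ and takes its cluster point to lie in $\mathcal S$. We state the regularity that we need explicitly.

**Assumption 3.** The set $\mathcal S$ is closed, and the losses are $C^1$ on an open set containing it.

Both counterexamples satisfy Assumption 3, so we must also weaken the conclusion or change the algorithm. The next two results are proved in Appendix C.

**Keeping the algorithm.** The cluster points are stationary collectively, even when none is stationary individually.

**Theorem 3.** *Let $\Omega$ be the set of cluster points of (1), under Assumptions 1–3 and with Robbins–Monro stepsizes. Then*
$$
0\in\operatorname{conv}\{\nabla\ell^i(\mathbf y):\mathbf y\in\Omega,\ 1\le i\le N\}.
$$
*In particular, if $\mathbf x_k\to\mathbf x^\dagger$, then $\mathbf x^\dagger$ is Pareto stationary. If in addition no $\nabla\ell^i(\mathbf x^\dagger)$ vanishes, then $h(\mathbf x^\dagger)=0$.*

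**Keeping Pareto stationarity.** Let $v(\mathbf x)$ be the Euclidean projection of $h(\mathbf x)$ onto the cone
$$
\mathcal C(\mathbf x)=\{v:\nabla\ell^i(\mathbf x)^\top v\ge0\text{ for all }i\},
$$
and iterate
$$
\mathbf x_{k+1}=\mathbf x_k-\alpha_k v(\mathbf x_k). \tag{2}
$$
This is the DiBS step whenever that step increases no loss to first order. The cone depends only on gradient directions, so (2) is unchanged when each loss is composed with a function having positive derivative.

**Theorem 4.** *Suppose that Assumptions 1–3 hold for the iterates (2), with Robbins–Monro stepsizes. Then some subsequence converges to a Pareto stationary point.*

The projection has a cost: it forbids the steps by which DiBS trades one agent's loss against another's to first order.

**Remark 2 (The condition $h=0$ cannot be restored).** Under Assumptions 1 and 3, the field $h$ may have no zero at all. On $\mathbb R$, take
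$$
\ell^1(x)=(x+1)^2(3x^2-3x+1),\qquad \ell^2(x)=(x-1)^2,
$$
with minimizers $-1$ and $1$. Then $h^2(x)=x-1$, and $|h^1(x)|$ is either $0$ or $|x+1|$. A zero of $h$ must therefore be $x=1$ or $x=0$. But $(\ell^1)'(1)=16$ and $(\ell^1)'(0)=-1$, so $h(1)=2$ and $h(0)=-2$.

## 5 Conclusion

Distance-weighted normalized gradients can add up to an exact rotation. Consequently, boundedness and Robbins–Monro stepsizes do not force DiBS to approach Pareto stationarity, even for two smooth, strongly convex losses. For $C^1$ losses, limits of convergent runs are still Pareto stationary, and projecting each step restores the subsequence guarantee while preserving monotonic transformation invariance.

## References

- Azagra, D. Global and fine approximation of convex functions. *Proceedings of the London Mathematical Society*, 2013. arXiv:1201.4760.
- Benaïm, M. A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, 34(2):437–472, 1996.
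- Debreu, G. Definite and semidefinite quadratic forms. *Econometrica*, 20, 1952.
- Gupta, K., Murthy, S., Karabag, M. O., Topcu, U., and Fridovich-Keil, D. Cooperative bargaining games without utilities: Mediated solutions from direction oracles. *NeurIPS*, 2025. arXiv:2505.14817.
- Hsieh, Y.-P., Mertikopoulos, P., and Cevher, V. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*, 2021.
- Hu, Z., Ho, K., and Yu, Y. A unified framework for gradient aggregation in multi-objective optimization. 2026. arXiv:2605.30452.
- Letcher, A. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021. arXiv:2005.12649.
- Lopez-Paz, D. and Ranzato, M. Gradient episodic memory for continual learning. *NeurIPS*, 2017.
- Murthy, S., Gupta, K., Karabag, M., Fridovich-Keil, D., and Topcu, U. Monotonic transformation invariant multi-task learning. 2025. arXiv:2509.23948.
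- Navon, A., Shamsian, A., Achituve, I., Maron, H., Kawaguchi, K., Chechik, G., and Fetaya, E. Multi-task learning as a bargaining game. *ICML*, 2022.
- Quinton, P. and Rey, V. Jacobian descent for multi-objective optimization. 2024. arXiv:2406.16232.
- Robbins, H. and Monro, S. A stochastic approximation method. *Annals of Mathematical Statistics*, 22(3):400–407, 1951.

## A Proof of Theorem 1

**Proof sketch.** On a plane, we make each gradient point along an affine vector field whose length is exactly the distance to the preferred state. The normalization in (1) then cancels, and the two fields sum to a rotation. Section A.1 is already a complete refutation of the Claim. Section A.2 extends it to an open set of initial points.

### A.1 The counterexample

**The losses.** Write $\mathbf x=(x,y,z)$, $\mathbf a=(-1,0,-1)$ and $B=\{\|\mathbf x\|<1/2\}$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on $B$ and vanishes for $\|\mathbf x\|\ge3/4$. Define
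$$
\phi(\mathbf x)=\frac{y}{1+x}+\frac{z}{(1+x)^2},\qquad
\ell^1(\mathbf x)=\chi e^{\phi}+(1-\chi)\|\mathbf x-\mathbf a\|^2,\qquad
\ell^2(\mathbf x)=\ell^1(-\mathbf x),
$$
where $\chi e^\phi$ is extended by zero outside the support of $\chi$. The loss $\ell^1$ is smooth, vanishes at $\mathbf a$, and is positive elsewhere. Hence $\mathbf x^{*,1}=\mathbf a$ and $\mathbf x^{*,2}=-\mathbf a$.

**The field.** On the disc $\Delta=B\cap\{z=0\}$,
$$
\nabla\phi=\frac{(-y,\,x+1,\,1)}{(1+x)^2}
\qquad\text{and}\qquad
\|(-y,\,x+1,\,1)\|=\|\mathbf x-\mathbf a\|.
$$
Since $\nabla\ell^1=e^\phi\nabla\phi$ on $B$ and $h^2(\mathbf x)=-h^1(-\mathbf x)$, on $\Delta$ we obtain
$$
h^1=(-y,\,x+1,\,1),\qquad h^2=(-y,\,x-1,\,-1),\qquad h=(-2y,\,2x,\,0). \tag{3}
$$

**The stationary points.** On $\Delta$, each $\nabla\ell^i$ is a positive multiple of $h^i$. Pareto stationarity therefore requires $\lambda_1h^1+\lambda_2h^2=0$ for some $\lambda_1,\lambda_2\ge0$, not both zero. The third coordinate forces $\lambda_1=\lambda_2$. Then $h=0$, which holds only at the origin.

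**The iterates.** Put $r_k=\sqrt{1+4\alpha_k^2}$ and $P=\prod_k r_k\le\exp(2\sum_k\alpha_k^2)<\infty$. Choose $\mathbf x_1\in\Delta$ with $0<\|\mathbf x_1\|<1/(2P)$.

For $\mathbf x_k\in\Delta$, the vector $h(\mathbf x_k)$ lies in the plane, is orthogonal to $\mathbf x_k$, and has length $2\|\mathbf x_k\|$. Thus $\|\mathbf x_{k+1}\|=r_k\|\mathbf x_k\|$. By induction, all iterates lie in the compact annulus
$$
\{\mathbf x:\ z=0,\ \|\mathbf x_1\|\le\|\mathbf x\|\le P\|\mathbf x_1\|\}\subset\Delta\setminus\{0\}.
$$
This annulus contains no Pareto stationary point and no zero of $h$, so the Claim is false. ∎

For instance, $\alpha_k=1/(2k)$ and $\mathbf x_1=(1/5,0,0)$ give radii that increase to $\frac15\sqrt{\sinh(\pi)/\pi}\approx0.383$.

### A.2 An open set of initial points

Write $\mathbf x=(p,z)$ with $p=(x,y)$. The field $h$ is smooth on $B$, because $\partial_z\phi>0$ there and $\pm\mathbf a\notin B$. By (3),
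$$
h(p,z)=(-2y,2x,0)+z\,(b,c),\qquad (b,c)=\int_0^1\partial_zh(p,tz)\,dt\in\mathbb R^2\times\mathbb R .
$$
On the $z$-axis we have $\nabla\phi=(-2z,1,1)$, so the third coordinate of $h^1$ there is
$$
\sqrt{\frac{1+(1+z)^2}{2+4z^2}}=1+\frac z2+O(z^2).
$$
Together with $h^2(\mathbf x)=-h^1(-\mathbf x)$, this gives $c(0)=1$. Choose $0<\rho<1/2$ and $M\ge1$ such that $1/2\le c\le2$ and $\|b\|\le M/2$ whenever $\|\mathbf x\|\le\rho$. Choose $K$ such that $\alpha_k\le1/2$ for all $k\ge K$.

If $k\ge K$ and $\|\mathbf x_k\|\le\rho$, then $|z_{k+1}|\le(1-\alpha_k/2)|z_k|$, and hence
$$
\big|\,\|p_{k+1}\|-r_k\|p_k\|\,\big|\le\tfrac M2\alpha_k|z_k|\le M(|z_k|-|z_{k+1}|).
$$
With $s_k^\pm=\|p_k\|\pm M|z_k|$, this yields
$$
s^-_{k+1}\ge s^-_k,\qquad s^+_{k+1}\le r_ks^+_k .
$$

Suppose that $s_K^->0$ and $Ps_K^+<\rho$. Since $\|\mathbf x_k\|\le s_k^+$, induction gives $\|\mathbf x_k\|<\rho$ and $\|p_k\|\ge s_K^-$ for all $k\ge K$. Also $z_k\to0$, because $\sum_k\alpha_k=\infty$. Every cluster point therefore lies in $\Delta\setminus\{0\}$.

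By Section A.1, both strict inequalities hold when $\mathbf x_1\in\Delta$ and $0<\|\mathbf x_1\|<\rho/P^2$. Near such an initial point, the first $K$ iterates remain in $B$ and depend continuously on $\mathbf x_1$. The inequalities thus hold on an open neighborhood in $\mathbb R^3$. ∎

## B Proof of Theorem 2

**Proof sketch.** We replace the circular orbits by ellipses, which allows the local losses to be convex. We then extend these losses to $\mathbb R^3$ with the required minimizers.

**Lemma 1.** *Let $\psi$ be smooth near $0$, with $\psi(0)=0$, $\nabla\psi(0)=g$ and $\nabla^2\psi(0)\succ0$. If $g^\top\mathbf a<0$, there is a smooth, strongly convex function on $\mathbb R^n$ with Lipschitz gradient that equals $\psi$ near $0$ and is minimized at $\mathbf a$.*

*Proof.* Choose $\epsilon>0$ with $g^\top\mathbf a+\epsilon(\|\mathbf a\|+2\|\mathbf a\|^2)<0$. Then choose $0<\rho<\|\mathbf a\|$ so small that $\nabla^2\psi\succ0$ for $\|\mathbf x\|\le\rho$, and $\psi(\mathbf x)<g^\top\mathbf x+\epsilon\rho/2$ for $\|\mathbf x\|=\rho$. Set
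$$
q_1(\mathbf x)=g^\top\mathbf x+\epsilon\Big(\|\mathbf x\|^2+\sqrt{\|\mathbf x\|^2+\rho^2/16}-\rho/2\Big),\qquad
q_2(\mathbf x)=\tfrac\epsilon2\|\mathbf x-\mathbf a\|^2-\epsilon\|\mathbf a\|^2 .
$$
Both functions are strongly convex with bounded Hessians. Our choices give three strict inequalities:

- $\psi>\max(q_1,q_2)$ at $0$;
- $q_1>\psi$ on the sphere $\|\mathbf x\|=\rho$;
- $q_2>q_1$ at $\mathbf a$.

Take $\delta>0$ smaller than all these gaps. Mollifying $|t|$ with an even kernel gives a smooth convex $\eta$ with $\eta(t)=|t|$ for $|t|\ge\delta$. Define the smooth maximum
$$
m(f_1,f_2)=\tfrac12\big(f_1+f_2+\eta(f_1-f_2)\big).
$$
It equals $\max(f_1,f_2)$ where $|f_1-f_2|\ge\delta$. Since $|\eta'|\le1$ and $\eta''\ge0$, its Hessian is a convex combination of the Hessians of $f_1$ and $f_2$, plus a positive semidefinite matrix.

Let $f=m(\psi,q_1)$ for $\|\mathbf x\|\le\rho$, and $f=q_1$ elsewhere. These formulas agree near the sphere, so $f$ is smooth and strongly convex, and so is $\ell=m(f,q_2)$. The function $\ell$ equals $\psi$ near $0$ and $q_2$ near $\mathbf a$, so it is minimized at $\mathbf a$. It equals $q_1$ outside a compact set, so its Hessian is bounded. ∎

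*Proof of Theorem 2.* For $s=\pm1$, put $X=1+sx$ and define, near the origin,
$$
\phi_s=\big(sy+\tfrac{25}4\big)X^{-4/5}+sz\big(\tfrac35y+5\big)X^{-9/5}-\tfrac{25}4 .
$$
On the plane $z=0$, differentiation gives $\nabla\phi_s=X^{-9/5}V_s$, where
$$
V_s=\big(-\tfrac45y-5s,\ \ x+s,\ \ s(\tfrac35y+5)\big).
$$
Expanding the squares,
$$
\|V_+\|^2=(x+1)^2+(y+7)^2+1,\qquad \|V_-\|^2=(x-1)^2+(y-1)^2+49 .
$$
Thus $\|V_s\|=\|\mathbf x-\mathbf a_s\|$ on the plane, with $\mathbf a_+=(-1,-7,-1)$ and $\mathbf a_-=(1,1,7)$. The gradients $g_s=\nabla\phi_s(0)=s(-5,1,5)$ satisfy $g_+^\top\mathbf a_+=-7$ and $g_-^\top\mathbf a_-=-31$.

**Convexity.** Let $\psi_s=\phi_s+\kappa(\phi_s^2+z^2)$. Since $\phi_s(0)=0$, its Hessian at $0$ is the quadratic form
$$
w\mapsto w^\top\nabla^2\phi_s(0)\,w+2\kappa\big((g_s^\top w)^2+w_3^2\big).
$$
The second term is nonnegative and vanishes only on the line spanned by $(1,5,0)$. The first term is positive at nonzero points of that line, because $\phi_s(\tau,5\tau,0)=\tau^2/2+O(\tau^3)$. By compactness of the unit sphere, $\nabla^2\psi_s(0)\succ0$ for large $\kappa$. Apply Lemma 1 to $(\psi_+,\mathbf a_+)$ and $(\psi_-,\mathbf a_-)$ to obtain the two losses.

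**The iterates.** On a small disc about $0$ in the plane $z=0$, the gradients of these losses are $(1+2\kappa\phi_s)\nabla\phi_s$, which are positive multiples of $V_s$. The agents therefore contribute exactly $V_+$ and $V_-$ to (1), and
$$
h=\big(-\tfrac85y,\ 2x,\ 0\big).
$$
The third coordinates of $V_\pm$ are opposite and nonzero. As in Section A.1, the origin is the only Pareto stationary point of the disc, and the only zero of $h$ in it.

A DiBS step from the disc preserves the plane and multiplies $5x^2+4y^2$ by $1+\frac{16}5\alpha_k^2$. These factors exceed $1$ and have a finite product. Every sufficiently small nonzero initial point in the plane therefore gives iterates that remain in a compact subset of the punctured disc. ∎

## C Proofs of Theorems 3 and 4

**Proof sketch.** In each case, failure of the conclusion makes a continuous function decrease by a fixed multiple of $\alpha_k$ at every late step. This is impossible along a sequence in a compact set.

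We use two observations in both proofs. First, the cluster set $\Omega$ is a nonempty compact subset of $\mathcal S$, and the iterates eventually remain in any given neighborhood of it. Second, on the open set where no gradient vanishes,
$$
h=\sum_iw^i\nabla\ell^i,\qquad w^i(\mathbf x)=\frac{\|\mathbf x-\mathbf x^{*,i}\|}{\|\nabla\ell^i(\mathbf x)\|}. \tag{4}
$$
The weights $w^i$ are continuous on this set. They are also positive, because $\nabla\ell^i$ vanishes at the interior minimizer $\mathbf x^{*,i}$.

*Proof of Theorem 3.* If some gradient vanishes at a point of $\Omega$, the first assertion is immediate. Otherwise, $h$ is continuous near $\Omega$, and we show that $0\in\operatorname{conv}h(\Omega)$.

If not, separating this compact convex set from $0$ gives a vector $u$ with $u^\top h>1$ on $\Omega$. Then $u^\top\mathbf x_{k+1}\le u^\top\mathbf x_k-\alpha_k$ for all large $k$, contradicting boundedness.

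So a convex combination of values of $h$ on $\Omega$ vanishes. Substituting (4) and normalizing the coefficients proves the first assertion. The remaining assertions are the case $\Omega=\{\mathbf x^\dagger\}$. ∎

*Proof of Theorem 4.* Let $L=\sum_i\ell^i$, and let $\gamma(\mathbf x)$ be the distance from $0$ to $\operatorname{conv}\{\nabla\ell^i(\mathbf x)\}_i$. The function $\gamma$ is continuous. Suppose that no cluster point is Pareto stationary. Then $\gamma>0$ near $\Omega$, so no gradient vanishes there and (4) applies.

The optimality conditions for projection onto the polyhedral cone $\mathcal C$ give $v=h+\sum_i\mu^i\nabla\ell^i$ with $\mu^i\ge0$. Put $\nu=\sum_i(w^i+\mu^i)>0$. Then $v/\nu$ is a convex combination of the gradients, and $(\nabla\ell^i)^\top v\ge0$ for every $i$. Hence
$$
\nu^2\gamma^2\le\|v\|^2=\sum_i(w^i+\mu^i)(\nabla\ell^i)^\top v\le\nu\,\nabla L^\top v .
$$
It follows that $\nabla L^\top v\ge\gamma^2\sum_iw^i\ge c$ on a neighborhood of $\Omega$, for some constant $c>0$.

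The directions are bounded, since $\|v(\mathbf x_k)\|\le\|h(\mathbf x_k)\|\le\sum_i\|\mathbf x_k-\mathbf x^{*,i}\|$. Moreover, $\alpha_k\to0$, and $\nabla L$ is uniformly continuous on a compact neighborhood of $\Omega$. Therefore
$$
L(\mathbf x_{k+1})\le L(\mathbf x_k)-c\,\alpha_k+o(\alpha_k).
$$
Since $\sum_k\alpha_k=\infty$, we get $L(\mathbf x_k)\to-\infty$, contradicting Assumption 1. ∎
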